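\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Uo}{\mathcal{U}_o}
\newcommand{\Uf}{\mathcal{U}_f}

\title{Markov jump processes controlled at fixed stages:\\
a short proof of the large number limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a controlled Markov jump process involves many particles, one often optimizes its limiting ordinary differential equation (ODE) instead. Zhang, Hartmann and von Kleist justified this for controls switched at fixed stages: the value functions converge, and an optimal open loop policy of the ODE is asymptotically optimal among feedback policies. They work on an open set containing a tube of fixed width around the limiting trajectories. On this set a jump moment of order $\alpha\in(1,2]$ tends to zero, the drifts converge uniformly to Lipschitz fields, and the costs, which are bounded everywhere, are Lipschitz.

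We give a short proof under the same assumptions. On a finite time-horizon our error bounds are no larger than the original ones and hold for every system size. The proof applies Dynkin's formula once, to a smoothed distance between the process and the ODE driven by the same random controls, a coupling due to Gast, Gaujal and Le Boudec. It needs no dynamic programming, maximal inequality or estimate of exit probabilities. The same estimate gives the theorem for discounted costs, with equally spaced stages and limiting trajectories in an invariant set that stays away from the boundary.
\end{abstract}

\section{Introduction}

Chemical reaction networks, epidemics and interacting populations are commonly described by Markov jump processes whose states count the individuals of each species. If the counts are of order $N$ and $N$ is large, Kurtz's law of large numbers \cite{Kurtz} approximates the densities by the solution of an ODE.

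Suppose now that a controller can change the jump rates at prescribed times and wants to minimize an expected cost. An \emph{open loop} policy fixes all decisions in advance, whereas a \emph{feedback} policy lets them depend on the observed state. Optimal feedback is expensive to compute for large $N$, so one would like to know how much is lost by using the best open loop policy of the ODE.

Zhang, Hartmann and von Kleist \cite{ZHK} answered this question. They assume a vanishing jump moment of order $\alpha\in(1,2]$, convergence of the drifts to Lipschitz fields, and bounded Lipschitz costs. Apart from boundedness of the costs, these conditions are imposed only on an open set $\Omega$ that contains a tube around the limiting trajectories. Their main theorem \cite[Theorem~3.3]{ZHK} gives explicit bounds for the loss and for the difference of the two value functions on a finite time-horizon. Its proof first bounds the $\alpha$-th moment of a martingale, using a lemma on $|x|^\alpha$. The inequalities of Doob and Gronwall then give a uniform bound on the paths and a bound on the probability of leaving the tube. Finally, a backward induction carries these bounds through the two Bellman equations. Discounted costs require a separate iteration.

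In this article we prove that theorem, together with its open loop and discounted companions \cite[Theorems~3.2 and~3.4]{ZHK}, from a single estimate. We run the ODE with the controls that the feedback policy actually selects, and call the difference of the two paths $D(t)$. Two observations make the argument short. Firstly, the Taylor remainder of $\sqrt{\varepsilon^2+|x|^2}$ over a jump $l$ is at most $2|l|$ and also at most $|l|^2/(2\varepsilon)$. It is therefore controlled by $|l|^\alpha$, and Dynkin's formula can be applied directly to this function of $D$. Secondly, if the tube has radius $\gamma$, each cost term changes by at most a constant times $\min\{\gamma,|D(t)|\}$, whether or not the process has left $\Omega$. Thus only the mean of this quantity at fixed times is needed. In particular, we neither use nor reprove the auxiliary bound on the expected supremum in \cite[Theorem~3.1]{ZHK}.

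\subsection*{Related work}

The coupling with a randomly controlled ODE, and its use to bound the optimal value from both sides, are due to Gast, Gaujal and Le Boudec \cite[Section~3.2]{GGL}. Theirs is the closest earlier argument. They treat discrete-time chains on a simplex under a second moment condition, and derive the comparison of costs from a tail bound on the supremum of the distance. Inserting their coupling into the proof in \cite{ZHK} would remove the backward induction. It would leave the lemma on $|x|^\alpha$, the maximal inequality, the pathwise Gronwall argument and the exit probability. The two observations above remove these steps.

Direct estimates of the mean square error are well known. Averboukh \cite{Averboukh} uses one to compare a controlled particle system with a guide that follows the limiting dynamics, and Armbruster \cite{Armbruster} proves an uncontrolled limit theorem from equations for the first two moments. For $\alpha<2$, however, second moments may be infinite. Smoothing the absolute value to obtain first moment bounds is also a standard device, familiar from Yamada and Watanabe \cite{YW}. Our contribution is to use it at the scale set by the $\alpha$-th jump moment, together with the truncated distance, to cover the whole setting of \cite{ZHK}.

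For agents with finitely many states, convergence of control values has also been proved through viscosity solutions \cite{Cecchin} and through weak convergence \cite{BH}. The martingale approach to uncontrolled limits is surveyed in \cite{DN}.

\subsection*{Outline}

Section~\ref{sec:setup} describes the model and the assumptions. Section~\ref{sec:analysis} proves the basic estimate and deduces the theorems on finite and infinite time-horizons, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:app} checks that our constants are no larger than those of \cite{ZHK}; the four theorems do not depend on it.

\section{Mathematical setup}\label{sec:setup}

The model and the hypotheses are those of \cite{ZHK}, in lighter notation.

\subsection{Controlled Markov jump processes}

\paragraph{Jump rates.}
Fix a discrete lattice $\X\subset\R^n$ and a nonempty control set $\mathcal A$. The density process takes values in $\X_N=N^{-1}\X$. Under the control $\nu\in\mathcal A$ it jumps from $z$ to $z+l$ at rate $f^{\nu,N}(z,l)\ge0$. Sums over $l$ run over $\X_N\setminus\{0\}$.

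\paragraph{Controls.}
Decisions are taken at the stages $0=t_0<t_1<\dots<t_{K-1}$, and $t_K=T>t_{K-1}$ is the horizon. The set of open loop policies is $\Uo=\mathcal A^K$. The set $\Uf$ of feedback policies consists of the sequences $u=(u_0,\dots,u_{K-1})$ of maps $u_j:\X_N\to\mathcal A$. Constant maps give the inclusion $\Uo\subseteq\Uf$.

Given $u\in\Uf$ and $z_N\in\X_N$, let $X$ be the right-continuous process that starts at $z_N$ and uses the control $\nu(s)=u_j(X(t_j))$ for $s\in[t_j,t_{j+1})$. As in \cite{ZHK}, it is understood to be defined on the whole horizon. Its \emph{realized controls} form the random open loop policy
\[
 \hat u=\big(u_0(X(t_0)),\dots,u_{K-1}(X(t_{K-1}))\big)\in\Uo .
\]

The one result on jump processes that we quote is the compensation formula, which underlies Dynkin's formula. If $H(s,l)$ is predictable, then
\begin{equation}\label{eq:comp}
 \E\sum_{\substack{0<s\le t\\ X(s)\ne X(s-)}}H\big(s,X(s)-X(s-)\big)
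 =\E\int_0^t\sum_l H(s,l)\,f^{\nu(s),N}(X(s),l)\,ds ,
\end{equation}
provided the right side is finite with $|H|$ in place of $H$. This is \cite[Theorem~8.4]{DN}, applied on each stage conditionally on the past.

\paragraph{Cost functional.}
Let $r,\phi:\R^n\times\mathcal A\to\R$ and $\psi:\R^n\to\R$. The cost of a path $x$ with controls $v\in\Uo$ is
\begin{equation}\label{eq:cost}
 \mathcal C(x,v)=\sum_{j=0}^{K-1}\Big(r(x(t_j),v_j)+\int_{t_j}^{t_{j+1}}\phi(x(s),v_j)\,ds\Big)+\psi(x(T)).
\end{equation}
The expected cost and the value function of the jump process are
\[
 J_N(z_N,u)=\E\,\mathcal C(X,\hat u),\qquad U_N(z_N)=\inf_{u\in\Uf}J_N(z_N,u).
\]

\subsection{Limiting process and assumptions}

\paragraph{Standing assumptions.}
Fix an open set $\Omega\subseteq\R^n$ and vector fields $F^\nu:\Omega\to\R^n$, $\nu\in\mathcal A$. The drift of the jump process is $F^{\nu,N}(z)=\sum_l l\,f^{\nu,N}(z,l)$. Both suprema below are over $\nu\in\mathcal A$ and $z\in\X_N\cap\Omega$.

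\begin{assumption}\label{a1}
For some $\alpha\in(1,2]$, the number $M_{N,\alpha}=\sup\sum_l|l|^\alpha f^{\nu,N}(z,l)$ is finite and tends to $0$ as $N\to\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The number $\omega_N=\sup|F^{\nu,N}(z)-F^\nu(z)|$ tends to $0$ as $N\to\infty$.
\end{assumption}

\begin{assumption}\label{a3}
The fields $F^\nu$ have a common Lipschitz constant $L_F\ge0$ on $\Omega$.
\end{assumption}

\begin{assumption}\label{a4}
Uniformly in the control, each $g\in\{r,\phi,\psi\}$ has a Lipschitz constant $L_g$ on $\Omega$ and satisfies $|g|\le M_g$ on $\R^n$.
\end{assumption}

\begin{remark}\label{rem:int}
The nonzero vectors of $\X_N$ have lengths bounded away from zero. For fixed $N$, Assumption~\ref{a1} therefore also bounds $\sum_l f^{\nu,N}(z,l)$ and $\sum_l|l|f^{\nu,N}(z,l)$, uniformly in $\nu$ and $z\in\X_N\cap\Omega$.
\end{remark}

\paragraph{Limiting control value.}
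For $z\in\Omega$ and $v\in\Uo$, the limiting process solves
\begin{equation}\label{eq:ode}
 \frac{d}{dt}\tilde z^v(t)=F^{v_j}(\tilde z^v(t)),\quad t\in[t_j,t_{j+1}),\qquad \tilde z^v(0)=z .
\end{equation}
We say that $v$ \emph{has margin $\gamma>0$ at $z$} if this solution exists on $[0,T]$ and the closed ball of radius $\gamma$ around $\tilde z^v(t)$ lies in $\Omega$ for all $t\in[0,T]$. This is the tube condition \cite[(3.1)]{ZHK}. The solution is unique by Assumption~\ref{a3}. We put
\[
 \widetilde J(z,v)=\mathcal C(\tilde z^v,v),\qquad \widetilde U(z)=\inf_{v\in\Uo}\widetilde J(z,v).
\]

\section{Asymptotic analysis of the control problem}\label{sec:analysis}

We first compare the jump process with the ODE under an arbitrary feedback policy (Theorem~\ref{thm:path}). We then compare costs (Theorem~\ref{thm:cost}) and values (Theorem~\ref{thm:value}), and finally treat discounted costs (Theorem~\ref{thm:disc}).

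\subsection{ODE approximation under a feedback policy}

Write $\delta=|z_N-z|$ and $a\wedge b=\min\{a,b\}$. For $\varepsilon>0$ and $t\ge0$ define
\begin{equation}\label{eq:d}
 \theta_\varepsilon=\omega_N+2^{3-2\alpha}\varepsilon^{1-\alpha}M_{N,\alpha},\qquad
 d(t)=\inf_{\varepsilon>0}\Big\{(\delta+\varepsilon)e^{L_Ft}+\theta_\varepsilon\int_0^te^{L_Fs}\,ds\Big\}.
\end{equation}
Taking $\varepsilon=(tM_{N,\alpha})^{1/\alpha}$, or letting $\varepsilon\downarrow0$ if this number is zero, gives
\begin{equation}\label{eq:c}
 \inf_{\varepsilon>0}(\varepsilon+t\theta_\varepsilon)\le c_{t,N}:=t\omega_N+\big(1+2^{3-2\alpha}\big)(tM_{N,\alpha})^{1/\alpha}.
\end{equation}
Hence $d(t)\le(\delta+c_{t,N})e^{L_Ft}$. Assumptions~\ref{a1} and~\ref{a2} imply $c_{t,N}\to0$ as $N\to\infty$.

\begin{theorem}\label{thm:path}
Suppose Assumptions~\ref{a1}--\ref{a3} hold. Let $z\in\Omega$, $z_N\in\X_N$ and $u\in\Uf$, and suppose that every possible value of $\hat u$ has margin $\gamma$ at $z$. Let $Y=\tilde z^{\hat u}$ be the solution of \eqref{eq:ode} with the realized controls. Then, for every $N$,
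\[
 \E\big[\gamma\wedge|X(t)-Y(t)|\big]\le d(t)\le(\delta+c_{t,N})\,e^{L_Ft},\qquad 0\le t\le T .
\]
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and set
\[
 \rho(x)=\sqrt{\varepsilon^2+|x|^2},\qquad R(x,l)=\rho(x+l)-\rho(x)-\nabla\rho(x)\cdot l .
\]
The gradient $\nabla\rho(x)=x/\rho(x)$ has length at most $1$, so $R(x,l)\le2|l|$. The inequality $a-b\le(a^2-b^2)/(2b)$, with $a=\rho(x+l)$ and $b=\rho(x)\ge\varepsilon$, gives $R(x,l)\le|l|^2/(2\varepsilon)$. A weighted geometric mean of these two bounds is again a bound:
\begin{equation}\label{eq:R}
 R(x,l)\le(2|l|)^{2-\alpha}\Big(\frac{|l|^2}{2\varepsilon}\Big)^{\alpha-1}
 =2^{3-2\alpha}\varepsilon^{1-\alpha}|l|^\alpha .
\end{equation}

On $[t_j,t_{j+1}]$ the path $Y$ is determined by the discrete random variables $X(t_0),\dots,X(t_j)$, so it is adapted. Let $D=X-Y$ and $\tau=\inf\{s:|D(s)|\ge\gamma\}$, with $\inf\emptyset=\infty$. At a time $s<\tau$ both $X$ and $Y$ lie in $\Omega$. With $\nu=\nu(s)$, the drift of $\rho(D)$ is then
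\begin{align*}
 G&:=\sum_l\big[\rho(D+l)-\rho(D)\big]f^{\nu,N}(X,l)-\nabla\rho(D)\cdot F^\nu(Y)\\
 &=\nabla\rho(D)\cdot\big[F^{\nu,N}(X)-F^\nu(Y)\big]+\sum_lR(D,l)\,f^{\nu,N}(X,l)
 \;\le\;L_F\,\rho(D)+\theta_\varepsilon ,
\end{align*}
where we used \eqref{eq:R} and $|F^{\nu,N}(X)-F^\nu(Y)|\le\omega_N+L_F|D|$. Dynkin's formula yields
\begin{equation}\label{eq:dynkin}
\begin{split}
 \E\big[e^{-L_F(t\wedge\tau)}\rho(D(t\wedge\tau))\big]
 &=\rho(z_N-z)+\E\int_0^{t\wedge\tau}e^{-L_Fs}\big[G(s)-L_F\rho(D(s))\big]\,ds\\
 &\le\delta+\varepsilon+\theta_\varepsilon\int_0^te^{-L_Fs}\,ds .
\end{split}
\end{equation}
The equality is the chain rule between jumps, combined with \eqref{eq:comp} for
\[
 H(s,l)=\mathbf 1_{\{s\le\tau\}}\,e^{-L_Fs}\big[\rho(D(s-)+l)-\rho(D(s-))\big].
\]
All terms are integrable by Remark~\ref{rem:int}, since $|H|\le|l|$ and, before $\tau$, $|F^\nu(Y)|\le|F^{\nu,N}(X)|+\omega_N+L_F\gamma$.

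If $\tau\le t$, right-continuity gives $|D(\tau)|\ge\gamma$. Thus $\gamma\wedge|D(t)|\le\rho(D(t\wedge\tau))$ in all cases. Multiply \eqref{eq:dynkin} by $e^{L_Ft}$ and take the infimum over $\varepsilon$.
\end{proof}

\subsection{Optimal control on a finite time-horizon}

For $g\in\{r,\phi,\psi\}$ put $\ell_g=\max\{L_g,\,2M_g/\gamma\}$. If the closed ball of radius $\gamma$ around $y$ lies in $\Omega$, then, for any fixed control,
\begin{equation}\label{eq:lip}
 |g(x)-g(y)|\le\ell_g\,\big(\gamma\wedge|x-y|\big)\qquad\text{for all }x\in\R^n .
\end{equation}
Indeed, the Lipschitz bound applies when $|x-y|\le\gamma$, and otherwise the left side is at most $2M_g$. Our error bound will be
\begin{equation}\label{eq:B}
 B_N(\delta):=\ell_r\sum_{j=0}^{K-1}d(t_j)+\ell_\phi\int_0^Td(s)\,ds+\ell_\psi\,d(T)
 \le(K\ell_r+T\ell_\phi+\ell_\psi)\,e^{L_FT}(\delta+c_{T,N}).
\end{equation}
For a given $\gamma$ it does not depend on the policy, and it tends to zero as $N\to\infty$ and $\delta\to0$.

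\subsubsection*{Open loop control}

The open loop estimate is the case $\hat u=u$ of the following comparison.

\begin{theorem}\label{thm:cost}
Under the hypotheses of Theorem~\ref{thm:path} and Assumption~\ref{a4},
\[
 \big|J_N(z_N,u)-\E\,\widetilde J(z,\hat u)\big|\le B_N(\delta).
\]
In particular, $|J_N(z_N,v)-\widetilde J(z,v)|\le B_N(\delta)$ for every $v\in\Uo$ with margin $\gamma$ at $z$. If $z_N\to z$, the costs converge uniformly over these policies.
\end{theorem}

\begin{proof}
The difference equals $\E[\mathcal C(X,\hat u)-\mathcal C(Y,\hat u)]$. Apply \eqref{eq:lip} and then Theorem~\ref{thm:path} to each term of \eqref{eq:cost}.
\end{proof}

\subsubsection*{Feedback control}

We come to the main theorem.

\begin{theorem}\label{thm:value}
Suppose Assumptions~\ref{a1}--\ref{a4} hold and every $v\in\Uo$ has margin $\gamma$ at $z\in\Omega$. Then, for every $N$ and $z_N\in\X_N$,
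\begin{equation}\label{eq:value}
 |U_N(z_N)-\widetilde U(z)|\le B_N(\delta).
\end{equation}
If $v\in\Uo$ satisfies $\widetilde J(z,v)\le\widetilde U(z)+\eta$ with $\eta\ge0$, then
\begin{equation}\label{eq:loss}
 0\le J_N(z_N,v)-U_N(z_N)\le\eta+2B_N(\delta).
\end{equation}
In particular, if $z_N\to z$, then $U_N(z_N)\to\widetilde U(z)$, and every optimal policy of the ODE is asymptotically optimal among feedback policies.
\end{theorem}

\begin{proof}
For any $u\in\Uf$ the realized controls belong to $\Uo$, so $\widetilde J(z,\hat u)\ge\widetilde U(z)$. Theorem~\ref{thm:cost} gives $J_N(z_N,u)\ge\widetilde U(z)-B_N(\delta)$. Take the infimum over $u$, and apply Theorem~\ref{thm:cost} again to any $v\in\Uo\subseteq\Uf$. This gives
\begin{equation}\label{eq:sandwich}
 \widetilde U(z)-B_N(\delta)\le U_N(z_N)\le J_N(z_N,v)\le\widetilde J(z,v)+B_N(\delta),
\end{equation}
which implies \eqref{eq:loss}. The infimum over $v$ gives \eqref{eq:value}.
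\end{proof}

To recover the estimates of \cite{ZHK} in their original form, we recall the constants used there. Let $h=\max_j(t_{j+1}-t_j)$, $q=e^{L_Fh}$ and
\begin{gather*}
 C_{t,N}=t\omega_N+\frac{\alpha}{2(\alpha-1)}\Big(\frac{4tM_{N,\alpha}}{\alpha-1}\Big)^{1/\alpha},\qquad
 \overline M=\frac6\gamma\,(KM_r+TM_\phi+M_\psi),\\
 \Lambda=L_\phi\int_0^Te^{L_Fs}\,ds+(KL_r+L_\psi+\overline M)\,e^{L_FT}.
\end{gather*}
Put $a_K=L_\psi$, $b_K=0$ and, for $0\le k<K$,
\begin{equation}\label{eq:ab}
\begin{split}
 a_k&=L_r+q\,(L_\phi h+\overline M+a_{k+1}),\\
 b_k&=b_{k+1}+q\,C_{h,N}\big(L_\phi(t_{k+1}-t_k)+2\overline M+a_{k+1}\big).
\end{split}
\end{equation}
Let $U_N(\cdot,k)$ and $\widetilde U(\cdot,k)$ be the value functions of the problems started at time $t_k$. Both equal $\psi$ for $k=K$.

\begin{corollary}[{\cite[Theorems~3.2 and~3.3]{ZHK}}]\label{cor}
Suppose Assumptions~\ref{a1}--\ref{a4} hold. Let $N$ be arbitrary, $z\in\Omega$ and $z_N\in\X_N\cap\Omega$.
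\begin{enumerate}
\item If $v\in\Uo$ has margin $\gamma$ at $z$, then
\[
 |J_N(z_N,v)-\widetilde J(z,v)|\le\Lambda\,\big(|z_N-z|+C_{T,N}\big).
\]
\item Let $0\le k\le K$, and suppose every open loop policy on $[t_k,T]$ has margin $\gamma$ at $z$. Then, also for random $z_N$,
\[
 \E\,|U_N(z_N,k)-\widetilde U(z,k)|\le a_k\,\E|z_N-z|+b_k .
\]
\item If every policy in $\Uo$ has margin $\gamma$ at $z$ and $v\in\Uo$ satisfies $\widetilde J(z,v)=\widetilde U(z)$, then
\[
 |J_N(z_N,v)-U_N(z_N)|\le b_0+a_0|z_N-z|+\Lambda\,\big(|z_N-z|+C_{T,N}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $k<K$, the problem started at $t_k$ is a problem of the same kind with stages $t_j-t_k$, $j\ge k$. Denote its error bound \eqref{eq:B} by $B_{N,k}$. Lemma~\ref{lem} shows that $B_N(\delta)\le\Lambda(\delta+C_{T,N})$ and $B_{N,k}(\delta)\le a_k\delta+b_k$. The first assertion now follows from Theorem~\ref{thm:cost}. For the second, apply \eqref{eq:value} to each value of $z_N$ and average; if $k=K$, use the Lipschitz bound for $\psi$ instead. For the third, take $\eta=0$ in \eqref{eq:loss} and use each of the two bounds on $B_N=B_{N,0}$ once.
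\end{proof}

\begin{remark}
We note three features of the bound \eqref{eq:B}.
\begin{enumerate}
\item If $\omega_N=0$ and $M_{N,\alpha}=O(N^{1-\alpha})$, as for the density dependent chains in \cite[Section~2.3]{ZHK}, it is $O(|z_N-z|+N^{1/\alpha-1})$.
\item The coefficient $1+2^{3-2\alpha}$ in $c_{t,N}$ is less than $3$, whereas its counterpart in $C_{t,N}$ diverges as $\alpha\downarrow1$.
\item If $r=0$, then for a given margin the right side of \eqref{eq:B} does not depend on the number or position of the stages.
\end{enumerate}
\end{remark}

\subsection{Feedback control on an infinite time-horizon with discounted cost}

Now let $t_j=jh$ for all $j\ge0$, and let $\lambda=e^{-\beta h}$, where $h,\beta>0$. Policies are infinite sequences. We define $J_N$, $U_N$, $\widetilde J$ and $\widetilde U$ as before, with \eqref{eq:cost} replaced by
\[
 \mathcal C(x,v)=\sum_{j=0}^\infty\lambda^j\Big(r(x(t_j),v_j)+\int_{t_j}^{t_{j+1}}\phi(x(s),v_j)\,ds\Big).
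\]
Following \cite{ZHK}, fix a nonempty set $\Omega_g\subseteq\Omega$ with two properties.
\begin{enumerate}
\item[(i)] For $z\in\Omega_g$ and $v\in\Uo$, the solution $\tilde z^v$ exists and stays in $\Omega_g$ for all time.
\item[(ii)] For each $T>0$ there is a $\gamma>0$ such that, on $[0,T]$, every $v\in\Uo$ has margin $\gamma$ at every $z\in\Omega_g$.
\end{enumerate}
Take $\gamma$ from (ii) with $T=h$. The closed ball of radius $\gamma$ around any point of $\Omega_g$ lies in $\Omega$, so by (i) this one $\gamma$ serves for all $T$. Define the nondecreasing function
\[
 \Phi(x)=(\ell_r+h\ell_\phi)\sum_{j=0}^\infty\lambda^j\min\big\{\gamma,\;(j+1)\,e^{(j+1)L_Fh}\,x\big\},\qquad x\ge0 .
\]
Given $\kappa>0$, bound the minimum by $\gamma$ in a tail of the series that contributes at most $\kappa$, and by its second entry in the finitely many other terms. This gives a constant $C_\kappa$ with
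\begin{equation}\label{eq:Phi}
 \Phi(x)\le C_\kappa x+\kappa\qquad\text{for all }x\ge0 .
\end{equation}
In particular, $\Phi(x)\to0$ as $x\to0$.

\begin{theorem}\label{thm:disc}
Let $\Omega_g$ satisfy \textup{(i)} and \textup{(ii)}. Let $z,z'\in\Omega_g$, $z_N\in\X_N$ and $\delta=|z_N-z|$.
\begin{enumerate}
\item Under Assumptions~\ref{a3}--\ref{a4}, $\;|\widetilde U(z)-\widetilde U(z')|\le\Phi(|z-z'|)$.
\item Under Assumptions~\ref{a1}--\ref{a4}, $\;|U_N(z_N)-\widetilde U(z)|\le\Phi(\delta+c_{h,N})$.
\item Under Assumptions~\ref{a1}--\ref{a4}, if $v\in\Uo$ satisfies $\widetilde J(z,v)\le\widetilde U(z)+\eta$, then
\[
 J_N(z_N,v)\le U_N(z_N)+\eta+2\Phi(\delta+c_{h,N}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Under a common policy $v$, the solutions of \eqref{eq:ode} from $z$ and $z'$ stay in $\Omega_g$. By Assumption~\ref{a3} they are at most $e^{L_Ft}|z-z'|$ apart at time $t$. Hence \eqref{eq:lip} gives $|\widetilde J(z,v)-\widetilde J(z',v)|\le\Phi(|z-z'|)$, and the first assertion follows by taking infima.

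Next let $u\in\Uf$. For $t\le(j+1)h$ we have $c_{t,N}\le(j+1)c_{h,N}$, so Theorem~\ref{thm:path} gives
\[
 \E\big[\gamma\wedge|X(t)-Y(t)|\big]\le\min\big\{\gamma,\;(j+1)\,e^{(j+1)L_Fh}(\delta+c_{h,N})\big\}.
\]
Applying \eqref{eq:lip} term by term, we obtain $|J_N(z_N,u)-\E\widetilde J(z,\hat u)|\le\Phi(\delta+c_{h,N})$. As in the proof of Theorem~\ref{thm:value}, this yields \eqref{eq:sandwich} with $\Phi(\delta+c_{h,N})$ in place of $B_N(\delta)$. The other two assertions follow.
\end{proof}

\begin{remark}
Theorem~\ref{thm:disc} contains all three parts of \cite[Theorem~3.4]{ZHK}. By \eqref{eq:Phi}, $|\widetilde U(z)-\widetilde U(z')|\le C_\kappa x+\kappa$ whenever $|z-z'|\le x$. For small $\delta$ and large $N$, the two values differ by at most any prescribed $\kappa>0$, and an $\eta$-optimal policy of the ODE is $\kappa$-optimal for the jump process for any prescribed $\kappa>\eta$. The thresholds for $\delta$ and $N$ do not depend on $z\in\Omega_g$ or on the policy, and $\mathcal A$ need not be finite.
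\end{remark}

\section{Conclusions and future directions}\label{sec:conclusion}

Under the assumptions of \cite{ZHK}, the open loop, feedback and discounted limit theorems all follow from one bound on the mean truncated distance between the jump process and the ODE with the same realized controls. The policy enters the proof of that bound only through the fact that each decision is determined by the past.

This suggests applying the argument to controls that may switch at any time, or that rely on partial observations, once the admissible policies have been specified. We have not carried this out. Models in which the species scale with different powers of $N$ may have random limits, and they would need a different comparison process.

\appendix
\section{A lemma on the constants}\label{sec:app}

The following comparison was used only in Corollary~\ref{cor}.

\begin{lemma}\label{lem}
For $\delta\ge0$ and $0\le k<K$,
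\[
 B_N(\delta)\le\Lambda\,(\delta+C_{T,N}),\qquad B_{N,k}(\delta)\le a_k\delta+b_k .
\]
\end{lemma}

\begin{proof}
The inequality $2^y\ge y$ with $y=2(\alpha-1)$ gives $2^{3-2\alpha}\le1/(\alpha-1)$. Also $(4/(\alpha-1))^{1/\alpha}\ge2$. Therefore
\[
 1+2^{3-2\alpha}\le\frac{\alpha}{\alpha-1}\le\frac{\alpha}{2(\alpha-1)}\Big(\frac4{\alpha-1}\Big)^{1/\alpha},
\]
and so $c_{t,N}\le C_{t,N}$. Since $d$ is nondecreasing and $\ell_g\le L_g+2M_g/\gamma$,
\begin{equation}\label{eq:B2}
 B_N(\delta)\le L_r\sum_{j=0}^{K-1}d(t_j)+L_\phi\int_0^Td(s)\,ds+(L_\psi+\overline M)\,d(T).
\end{equation}
Substituting $d(t)\le(\delta+C_{T,N})e^{L_Ft}$ proves the first inequality.

For the second, the only properties of $h$ and $\overline M$ that we use are that $h$ bounds the stage lengths and that $\overline M\ge2\gamma^{-1}(KM_r+TM_\phi+M_\psi)$. Both persist when the first $k$ stages are deleted, so we may relabel the stages and assume $k=0$. Put $\delta_0=\delta$ and $\delta_{j+1}=q(\delta_j+C_{h,N})$. Then $d(0)=\delta_0$. For $j\ge1$ we have $t_j\le jh$ and $\int_0^{jh}e^{L_Fs}ds\le h(q+\dots+q^j)$, so \eqref{eq:d} and \eqref{eq:c} give
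\[
 d(t_j)\le q^j\delta+(q+\dots+q^j)\inf_{\varepsilon>0}(\varepsilon+h\theta_\varepsilon)\le\delta_j .
\]
On the other hand, \eqref{eq:ab} implies
\[
 a_j\delta_j+b_j\ge L_r\delta_j+\big(L_\phi(t_{j+1}-t_j)+\overline M\big)\delta_{j+1}+\big(a_{j+1}\delta_{j+1}+b_{j+1}\big).
\]
Summing over $0\le j<K$, we find
\[
 a_0\delta+b_0\ge\sum_{j=0}^{K-1}\Big(L_r\delta_j+L_\phi(t_{j+1}-t_j)\,\delta_{j+1}\Big)+(L_\psi+\overline M)\,\delta_K ,
\]
which is at least the right side of \eqref{eq:B2}.
\end{proof}

\end{document}
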